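# Position-Weighted Rank-Breaking for Learning Mutual Hazard Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mutual hazard network describes how $d$ irreversible events, such as the mutations of a tumor, promote or inhibit one another. It is learned from cross-sectional data, in which each sample is the unordered set of events that occurred before an unrecorded random time. The likelihood sums over all hidden orders, and exact methods take exponential time. It has also been unclear when such data determine the network at all. We read each sample as a partial ranking with one separator, break it into small comparisons, and weight them by the position of the separator. For bounded degrees and rates, this recovers the directed network in polynomial time from $O(\log d)$ samples, provided that the effects and an explicit, generically nonzero gap are bounded below on the edges. A lower bound shows that both the logarithm and the gap are needed. We also prove that large sparse networks are generically identifiable, and that for $d\ge2$ unrestricted networks are generically determined up to finitely many choices exactly when $d\ge5$.

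## 1 Introduction

A tumor acquires genetic alterations one at a time, and each alteration changes the rates of later ones. Progression models aim to recover these directed effects. Most tumors are sequenced only once, so the data show which alterations are present, but neither their order nor the age of the tumor.

Mutual hazard networks (MHNs), introduced by Schill et al. [12], are a standard model for this task. They allow inhibition and cycles. They are usually fitted by maximizing a likelihood with a sparsity penalty, and the exact evaluation of this likelihood takes exponential time. Tensor approximations [5] and Monte Carlo gradients [6] reach larger problems, but come with no recovery guarantee.

There is also a statistical obstacle. Gotovos et al. [6] showed that a two-event network need not be determined by the data. They observed that additional independent events act as a clock, and proved that infinitely many of them would reveal the observation time. Two questions remain. Do cross-sectional data determine a network with finitely many events? If so, can it be recovered with polynomial resources? We answer both for generic sparse networks.

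**Problem formulation.** An MHN has baseline rates $a_i>0$ for $i\in[d]$ and effects $\Theta_{ij}>0$ for $i\ne j$. It defines a continuous-time Markov chain $X_t\subseteq[d]$ with $X_0=\emptyset$. In state $A$, each event $i\notin A$ is added at rate
$$q_i(A)=a_i\prod_{j\in A}\Theta_{ij}.$$
Thus $j$ promotes $i$ if $\Theta_{ij}>1$ and inhibits it if $\Theta_{ij}<1$. The total rate is $\Lambda(A)=\sum_{i\notin A}q_i(A)$.

As in [12, 6], a sample is $S=X_T$, where $T\sim\mathrm{Exp}(1)$ is independent of the chain and unobserved. We write $\pi(A)=\mathbb P(S=A)$. The goal is to estimate $(a,\Theta)$ from independent samples $S_1,\dots,S_n$.

**Rank-breaking.** Regard the observation as one more item in the race. A sample is then the partial ranking
$$S\;>\;\text{observation}\;>\;[d]\setminus S.$$
In the terminology of Khetan and Oh [7], the observation is a *separator* at position $p=|S|+1$, and the likelihood is a sum over $(p-1)!$ orders. If all effects equal one, the race is a Plackett–Luce ranking.

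Khetan and Oh avoid such factorial sums by breaking a partial ranking into comparisons with its separators and weighting each comparison by the separator's position. Our estimator for interacting items has a similar form. Equal weights are misleading here too. For example, two events that interact with nothing still have covariance
$$\frac{a_ia_j}{(1+a_i)(1+a_j)(1+a_i+a_j)}>0,$$
because both tend to appear in old tumors.

Our estimator differs from [7] in two ways. We keep up to four comparisons with the separator together. We also use signed weights, chosen so that the contributions of long hidden histories cancel.

**Algorithm.** Sort the samples by separator position, breaking ties by index. Let $R_u\in\{0,\dots,n-1\}$ be the number of samples placed before sample $u$. For a bandwidth $h$, put
$$\hat t_u=\min\{h,\,-\log(1-R_u/n)\}.$$
Let $\ell_m$ be the Legendre polynomial of degree $m$ on $[0,1]$, normalized by $\ell_m(1)=1$. For an integer $M\ge4$ and $1\le r\le4$, define
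$$J_r=\sum_{m=0}^{M}(2m+1)\,\big([x^r]\ell_m\big)\,(\ell_m-\ell_{M+1}),\qquad w_r(t)=e^{t}h^{-r-1}J_r(t/h).\tag{1}$$
The weights are $\lambda_{u,r}=w_r(\hat t_u)$. They depend on the data only through the separator positions. The *weighted counts* are
$$\hat\mu_{B,r}=\frac1n\sum_{u=1}^n\lambda_{u,r}\,\mathbb I\{B\subseteq S_u\},\qquad 1\le|B|\le r\le4.\tag{2}$$
Section 2 converts these counts into an estimate by thresholding and explicit formulas.

**Contributions.** To our knowledge, we give the first identifiability theorems and the first finite-sample guarantees for MHNs observed cross-sectionally.

- Theorem 3 bounds the error of the weighted estimator. Theorem 4 shows that in high dimension its sample size is optimal in $d$ and the accuracy $\varepsilon$, up to a power of $\log(1/\varepsilon)$.
- Theorem 5 and Corollary 6 give a guarantee at every accuracy, with a sample size that is still logarithmic in $d$.
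- Theorem 7 proves generic identifiability of sparse networks. It also shows that two additional independent events generically suffice for any network, while for some networks no number of them helps.
- Theorem 8 locates the threshold for local identifiability of unrestricted networks at five events.

**Notations.** We write $[x^r]f$ for a Taylor coefficient at zero and $y^B=\prod_{i\in B}y_i$. Braces around small sets are dropped, as in $\pi(kl)$. The letter $c$ denotes a positive absolute constant that may change between occurrences. Running times count arithmetic operations.

## 2 Interaction Graph and the Gap

**Definition 1** (Interaction graph). The graph $\mathcal H$ on $[d]$ joins $i$ and $j$ if $\Theta_{ij}\ne1$ or $\Theta_{ji}\ne1$. Two sets are *far* if every element of one is at distance at least three in $\mathcal H$ from every element of the other.

For $\Delta\ge2$ and $b\ge0$, let $\Omega_{\Delta,b}$ be the class of networks in which $\mathcal H$ has maximum degree at most $\Delta$ and all rates $q_i(A)$ lie in $[e^{-b},e^b]$. In this class $e^{-2b}\le\Theta_{ij}\le e^{2b}$. We set
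$$K=4\Delta e^b.$$
The learner knows $\Delta$ and $b$, but not $\mathcal H$.

Let $D_A=\Lambda(A)-\Lambda(\emptyset)$. For $i\ne j$ define
$$s_{ij}=\Theta_{ij}+\Theta_{ji},\qquad \kappa_{ij}=\Theta_{ij}(D_i-D_{ij})+\Theta_{ji}(D_j-D_{ij}),\qquad \gamma_{ij}=\kappa_{ij}(D_i-D_j).\tag{3}$$
We call $\gamma_{ij}$ the *gap* of the pair, and call the pair *degenerate* if $\gamma_{ij}=0$. Both factors of $\gamma_{ij}$ are linear in $a$, and their coefficients of $a_i$ are $\Theta_{ij}\Theta_{ji}$ and $-\Theta_{ij}$. Hence, for every $\Theta$ and almost every $a$, no pair is degenerate.

To see how the gap arises, consider the odds $\rho_A(t)=\mathbb P(X_t=A)/\mathbb P(X_t=\emptyset)$. The forward equation gives
$$\rho_A'=-D_A\rho_A+\sum_{i\in A}q_i(A\setminus i)\,\rho_{A\setminus i},\qquad \rho_A(0)=\mathbb I\{A=\emptyset\}.\tag{4}$$
In particular,
$$a_i=\rho_i'(0),\qquad D_i=-\rho_i''(0)/a_i.\tag{5}$$
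The Laplace transform of $\rho_i$ is $a_i/(\zeta(\zeta+D_i))$. By (4), the transform $\tilde\rho_{ij}$ of $\rho_{ij}$ satisfies
$$\frac{\zeta(\zeta+D_i)(\zeta+D_j)}{a_ia_j}\,\tilde\rho_{ij}(\zeta)=\frac{\Theta_{ij}(\zeta+D_i)+\Theta_{ji}(\zeta+D_j)}{\zeta+D_{ij}}=s_{ij}+\frac{\kappa_{ij}}{\zeta+D_{ij}}.$$
Put $f_r=\rho_{ij}^{(r)}(0)/(a_ia_j)$, so that $f_0=f_1=0$. Expanding at $\zeta=\infty$ yields
$$s_{ij}=f_2,\qquad \kappa_{ij}=f_3+(D_i+D_j)f_2,\qquad -\kappa_{ij}D_{ij}=f_4+(D_i+D_j)f_3+D_iD_jf_2.\tag{6}$$
By (3), $\kappa_{ij}=\Theta_{ij}(D_i-D_j)+s_{ij}(D_j-D_{ij})$. Multiplying by $\kappa_{ij}$ gives
$$\xi_{ij}:=\gamma_{ij}(\Theta_{ij}-1)=\kappa_{ij}^2-s_{ij}(\kappa_{ij}D_j-\kappa_{ij}D_{ij})-\gamma_{ij}.\tag{7}$$
So four derivatives of the odds determine $a_i$, $\gamma_{ij}$ and $\xi_{ij}$, and the only divisors needed are baseline rates.

The odds concern exact states, which are rare when $d$ is large. We reach them through the moments $\mu_B(t)=\mathbb P(B\subseteq X_t)=\sum_r\mu_{B,r}t^r$. Note that $\mu_\emptyset=1$, and that $\mu_{B,r}=0$ for $r<|B|$. With $z=\mathbf 1+y$, let
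$$Z(t,y)=\sum_B\mu_B(t)y^B=e^{-\Lambda(\emptyset)t}\sum_A\rho_A(t)z^A,\qquad \log Z=\sum_{r\ge1}t^rQ_r(y).\tag{8}$$
The logarithm is a formal power series in $t$, and $Q_r$ is a polynomial of degree at most $r$. Differentiating at $z=0$ gives
$$\rho_i=\partial_i\log Z\,\big|_{y=-\mathbf 1},\qquad \rho_{ij}=\rho_i\rho_j+\partial_i\partial_j\log Z\,\big|_{y=-\mathbf 1}.\tag{9}$$

We can now complete the *weighted rank-breaking estimator*. For a target accuracy $\varepsilon$, take
$$h=K^{-3},\qquad \tau=\varepsilon K^{-c_1},\qquad M=\lceil c_2\log(K/\varepsilon)\rceil,\qquad \varepsilon'=\varepsilon/(3e^{2b}),$$
where $c_1$ and then $c_2$ are sufficiently large absolute constants.

1. Compute $Q_1,\dots,Q_4$ from (8), using the counts $\hat\mu_{B,r}$ in place of $\mu_{B,r}$.
2. Set to zero every coefficient of modulus at most $\tau$.
3. Obtain $\hat a_i$, $\hat\gamma_{ij}$ and $\hat\xi_{ij}$ from (9), (5)–(7) and the last identity in (3).
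4. Output $\hat\Theta_{ij}=1+\hat\xi_{ij}/\hat\gamma_{ij}$ if $\min\{|\hat\xi_{ij}|,|\hat\gamma_{ij}|\}>2\varepsilon'$, and $\hat\Theta_{ij}=1$ otherwise.

## 3 Main Results

We measure the error pair by pair, so that a small gap at one pair does not weaken the guarantee elsewhere.

**Definition 2.** An estimate is *$\varepsilon$-accurate* if, for all $i\ne j$,
$$|\hat a_i-a_i|\le\varepsilon,\qquad |\gamma_{ij}|\,|\hat\Theta_{ij}-\Theta_{ij}|\le\varepsilon,\qquad\text{and}\qquad \Theta_{ij}=1\Rightarrow\hat\Theta_{ij}=1.$$

Such an estimate has no false edge. It contains every effect with $|\gamma_{ij}(\Theta_{ij}-1)|>\varepsilon$, with the correct direction and sign. Throughout, $0<\varepsilon\le1/3$.

### 3.1 Upper Bound on the Number of Samples

**Theorem 3.** *There is an absolute constant $c$ such that the following holds for every network in $\Omega_{\Delta,b}$. If*
$$\min\Big\{\frac n{\log d},\;d\Big\}\;\ge\;\frac{(K\log(1/\varepsilon))^{c}}{\varepsilon^2},\tag{10}$$
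*then the weighted rank-breaking estimator is $\varepsilon$-accurate with probability at least $1-d^{-3}$. It runs in time $O(nd^4)$.*

The proof is in Section 7.1. The theorem allows cycles and inhibition, and it does not require any event to be independent of the others. The exponent of $d$ in the running time does not depend on $\Delta$.

Suppose $\Delta$ and $b$ are fixed and $|\gamma_{ij}(\Theta_{ij}-1)|$ is bounded below whenever $\Theta_{ij}\ne1$. Then, for large $d$, the whole signed, directed network is recovered from $O(\log d)$ samples.

### 3.2 Lower Bound for All Estimators

The next theorem applies even to an estimator that knows $\mathcal H$, the baseline rates and the observation times.

**Theorem 4.** *Let $d\ge100$, $b\ge2$ and $n\le(\log d)/(6\varepsilon^2)$. For every estimator there is a network in $\Omega_{2,b}$ on which it is $\varepsilon$-accurate with probability at most $1/2$.*

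The proof, in Section 7.2, uses effects of constant size and gaps of order $\varepsilon$. It shows that merely orienting such edges takes order $\varepsilon^{-2}\log d$ samples. So the factor $|\gamma_{ij}|$ in Definition 2 cannot be removed.

### 3.3 Arbitrary Accuracy in Fixed Dimension

Condition (10) requires $d$ to be large, because a separator position determines the time only to within order $d^{-1/2}$. For finer accuracy we put all the weight on separators in the top five positions, where exact identities are available.

**Theorem 5.** *Let $d>10(\Delta^2+1)$ and $n\ge(Kd/\varepsilon)^c$. The estimator of Section 7.3 is $\varepsilon$-accurate with probability at least $1-d^{-3}$ for every network in $\Omega_{\Delta,b}$. It runs in time $O(nd+d^4)$.*

If $d$ violates (10), then $d$ is itself bounded by a power of $K/\varepsilon$. Choosing between the two estimators accordingly gives the following.

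**Corollary 6.** *If $d>10(\Delta^2+1)$ and $n\ge(K/\varepsilon)^c\log d$, then for every network in $\Omega_{\Delta,b}$ an $\varepsilon$-accurate estimate is obtained in time $O(nd^4)$ with probability at least $1-d^{-3}$.*

## 4 The Role of the Topology of the Network

### 4.1 The Role of the Gap

Suppose the baseline rates are drawn independently from densities bounded by $\phi$, in such a way that the network stays in $\Omega_{\Delta,b}$. The coefficients found after (3) have modulus at least $e^{-4b}$, so
$$\mathbb P(|\gamma_{ij}|\le x^2)\le4\phi e^{4b}x.$$
Assume also that the nontrivial effects are bounded away from one. Then $O(\log d)$ samples recover all but a small expected fraction of the edges, and polynomially many samples recover all of them with high probability.

For identifiability, degenerate pairs matter only if they form a cycle. The next theorem assumes no bound on the rates. It is proved in Section 7.4.

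**Theorem 7.**

(a) *Let $d>10(\Delta^2+1)$. If a network has maximum degree at most $\Delta$ and its degenerate pairs form no cycle, then no other network of maximum degree at most $\Delta$ has the same law $\pi$.*

(b) *Take any network on at least two events whose degenerate pairs form no cycle, and append two isolated events. No other network in which these two events are isolated has the same law.*

(c) *There are two different three-event networks that have the same law of $X_t$ for every $t$. They remain indistinguishable after any number of isolated events is appended.*

Part (b) covers every two-event network, including the example of [6], and almost every network of any size.

### 4.2 The Role of the Number of Events

Without sparsity or isolated events we obtain a local statement, with a sharp threshold. It is proved in Section 7.5.

**Theorem 8.** *If $d\ge5$, then almost every network shares its law $\pi$ with only finitely many networks. If $d\in\{2,3,4\}$, then almost every network shares its law with a continuum of networks.*

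## 5 Related Work

Continuous-time conjunctive Bayesian networks [2] restrict progression by a partial order, and MHNs [12] replace this restriction by multiplicative effects. Georg et al. [5] approximate $\pi$ by low-rank tensors and support the low rank numerically.

The closest work is that of Gotovos et al. [6]. Both the use of an event count as a clock and the view of the observation as a competing transition appear there. Their theorem shows that the posterior of $T$ concentrates as the number of added independent, identically distributed events grows. Recovery of the network is studied experimentally, with a sampler whose mixing is not analyzed. Our clock uses the interacting events themselves, and our guarantees concern the parameters.

Consistent rank-breakings for the Plackett–Luce model were characterized in [1]. A position-dependent weighting was given in [7], and breaking into pieces larger than pairs was developed in [8]. In these works the weight of an item does not depend on the items ranked above it.

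Several of our tools are classical. The polynomials (1) are boundary kernels for derivative estimation [4]. The factorization behind Lemma 9 is a form of the shielding property of cooperative sequential adsorption [3], and taking its logarithm is the usual step in a cluster expansion.

Short-time derivatives are also used to learn quantum dynamics [14], and recent work learns the structure of local Lindbladians [9, 11]. Those algorithms choose their initial states and evolution times. Here there is one initial state and the times are hidden, which is why identifiability can fail.

## 6 Discussion

Weighting comparisons by separator position turns unordered, undated samples into short-time information about the hidden chain. For generic sparse MHNs this information determines the network, and it can be extracted without evaluating a likelihood.

The results have limits. The near-optimal dependence on $\varepsilon$ is proved only under (10), and for finer accuracy we prove only a polynomial dependence. The powers of $K$ are large, and we have run no experiments. We do not treat events that influence a constant fraction of all others, or observation rates that depend on the state [13]. Theorem 8 also leaves open whether the finitely many dense networks with a given law are generically just one.

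## 7 Proofs

### 7.1 Proof of Theorem 3

We use three lemmas. The first says that the polynomials $Q_r$ are sparse.

**Lemma 9.** *If $A$ and $B$ are far, then $D_{A\cup B}=D_A+D_B$ and $\rho_{A\cup B}=\rho_A\rho_B$. If $y_i$ and $y_k$ occur in the same monomial of $Q_r$, then $i$ and $k$ are within distance $2(r-1)$ in $\mathcal H$.*

The second says that the weights isolate Taylor coefficients.

**Lemma 10.** *With probability at least $1-d^{-3}$, for all $1\le|B|\le r\le4$,*
$$|\hat\mu_{B,r}-\mu_{B,r}|\le(KM)^c\Big(2^{-M}+\sqrt{\frac{\log d}{n}}+\frac1{\sqrt d}\Big).$$
*Moreover, $|\mu_{B,r}|\le K^r$ for all $|B|\le4$ and all $r\ge0$.*

The third controls the propagation of errors.

**Lemma 11.** *Fix a finite sequence of additions, subtractions, multiplications and divisions. There is a constant $C$, depending only on the sequence, with the following property. Suppose $\Gamma\ge2$, the exact inputs have modulus at most $\Gamma$, and the exact divisors have modulus at least $1/\Gamma$. Then perturbing the inputs by at most $\eta\le\Gamma^{-C}$ changes every output by at most $\Gamma^C\eta$.*

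Lemma 11 follows by induction along the sequence. All exact intermediate values are at most $\Gamma^{O(1)}$, and each operation is $\Gamma^{O(1)}$-Lipschitz within distance $1/(2\Gamma)$ of its exact arguments.

We work on the event of Lemma 10. Each coefficient of $Q_1,\dots,Q_4$ is a polynomial of bounded size in the numbers $\mu_{B,r}$, where $B$ ranges over subsets of the at most four variables of the monomial. By Lemma 11, its estimate has error at most $K^c\max|\hat\mu_{B,r}-\mu_{B,r}|$. This is at most $\tau$ when $c_2$ and the constant in (10) are large in terms of $c_1$.

After thresholding, every zero coefficient is therefore estimated exactly, and every other coefficient to within $2\tau$. By Lemma 9, each of $Q_1,\dots,Q_4$ has at most $((\Delta+1)^6+1)^3\le K^{18}$ monomials containing a given variable. Hence (9) gives the first four derivatives at zero of all $\rho_i$ and $\rho_{ij}$ with error at most $K^c\tau$. Their true values are at most $K^c$.

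Formulas (5)–(7) divide only by baseline rates, which are at least $1/K$. By Lemma 11, the errors in $\hat a_i$, $\hat\gamma_{ij}$ and $\hat\xi_{ij}$ are at most $K^c\tau$. This is at most $\varepsilon'$ when $c_1$ is large.

It remains to check the last step of the estimator. We drop the subscripts and use $|\Theta-1|\le e^{2b}$.

- If $\Theta=1$, then $|\hat\xi|\le\varepsilon'$, so $\hat\Theta=1$.
- If the default value $\hat\Theta=1$ is used, then $|\xi|\le3\varepsilon'$ or $|\gamma|\le3\varepsilon'$. In both cases $|\gamma||\hat\Theta-\Theta|\le3e^{2b}\varepsilon'=\varepsilon$.
- If the ratio is used, then $|\gamma|\le\frac32|\hat\gamma|$, and
$$|\gamma||\hat\Theta-\Theta|=\frac{|\gamma|}{|\hat\gamma|}\,\big|\hat\xi-\xi+(\gamma-\hat\gamma)(\Theta-1)\big|\le\tfrac32(1+e^{2b})\varepsilon'\le\varepsilon.$$

There are $O(d^4)$ counts and $O(d^4)$ monomials, and computing the counts dominates the running time. ∎

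#### 7.1.1 Proof of Lemma 9

The term $\mathbb I\{k\notin A\}q_k(A)$ of $\Lambda(A)$ depends only on the intersection of $A$ with the closed neighborhood of $k$. This neighborhood cannot meet both of two far sets, so $D_{A\cup B}=D_A+D_B$. Also $q_i((A\cup B)\setminus i)=q_i(A\setminus i)$ for $i\in A$, and similarly for $i\in B$. By induction on $|A|+|B|$, the product $\rho_A\rho_B$ solves (4) for the set $A\cup B$. Hence it equals $\rho_{A\cup B}$.

Now write $Q_r$ in the variables $z$, and consider a monomial whose support splits into nonempty far sets $A$ and $B$. Its coefficient is unchanged if all other variables are set to zero. The last sum in (8) then factors into a series in $(z_i)_{i\in A}$ and a series in $(z_i)_{i\in B}$. The logarithm of this product has no mixed monomial, so the coefficient vanishes.

Thus the support of every monomial is connected by steps of length at most two. It has at most $r$ elements, so its diameter is at most $2(r-1)$. Substituting $z=\mathbf 1+y$ produces only monomials supported on subsets of these supports. ∎

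#### 7.1.2 Proof of Lemma 10

Let $L$ be the generator of the chain. If $f$ depends on at most $m$ events, then $Lf$ is a sum of at most $m$ functions. Each of them depends on at most $m+\Delta$ events and is bounded by $2e^b\|f\|_\infty$. For $f=\mathbb I\{B\subseteq\cdot\}$ with $|B|\le4$, this gives
$$r!\,|\mu_{B,r}|=|L^rf(\emptyset)|\le(2e^b)^r\prod_{m=0}^{r-1}(4+m\Delta)\le K^r\,r!,\tag{11}$$
since $4+m\Delta\le2\Delta(m+1)$. This proves the second claim.

For the first claim, let $T_u$ be the hidden time of sample $u$. Put $T_u'=\min\{T_u,h\}$ and $\omega=3\sqrt{(\log d)/n}$. The next lemma shows that separator positions can stand in for these times.

**Lemma 12.** *With probability at least $1-3d^{-18}$,*
$$\frac1n\sum_u|\hat t_u-T_u'|\le4\omega+\frac{3K}{\sqrt d}.$$

We use the standard facts that, on $[0,1]$,
$$\int_0^1\ell_m\ell_{m'}=\frac{\mathbb I\{m=m'\}}{2m+1},\qquad|\ell_m|\le1,\qquad|\ell_m'|\le m(m+1),\qquad\big|[x^r]\ell_m\big|=\binom mr\binom{m+r}r.$$
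They imply that $\int_0^1J_rf=[x^r]f$ for every polynomial $f$ of degree at most $M$, and that $|J_r|,|J_r'|\le M^c$. Also $J_r(1)=0$. Hence $w_r(h)=0$, and $|w_r|,|w_r'|\le(KM)^c$ on $[0,h]$.

By Lemma 12, replacing $\hat t_u$ by $T_u'$ changes the count (2) by at most $(KM)^c(\omega+d^{-1/2})$. After this replacement the summands are independent, with mean
$$\mathbb E\big[w_r(T_u')\,\mathbb I\{B\subseteq S_u\}\big]=h^{-r}\int_0^1J_r(x)\,\mu_B(hx)\,dx.$$
The function $\mu_B$ is entire, because the state space is finite. Its Taylor terms of degree at most $M$ contribute exactly $\mu_{B,r}$. By (11), the remaining terms contribute at most
$$h^{-4}M^c\sum_{m>M}(Kh)^m\le(KM)^c\,2^{-M}.$$

By Hoeffding's inequality, each average is within $2\|w_r\|_\infty\omega$ of its mean, except with probability $2d^{-18}$. There are at most $4d^4$ pairs $(B,r)$, and $(8d^4+3)d^{-18}\le d^{-3}$. ∎

#### 7.1.3 Proof of Lemma 12

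Let $\nu(t)=\mathbb E|X_t|$. For $t\le h$,
$$\nu'(t)=\mathbb E\Lambda(X_t)\ge de^{-b}\exp(-e^bt)\ge d/K.$$

We next bound the variance of $|X_t|$. For $i\ne k$, the covariance $\mu_{ik}-\mu_i\mu_k$ is the coefficient of $y_iy_k$ in $\log Z$. By (11), its $r$-th Taylor coefficient has modulus at most $(2K)^r$. By Lemma 9, for fixed $i$ this coefficient is nonzero for at most $(\Delta+1)^{2r}\le(K/2)^{2r}$ values of $k$. Therefore, for $t\le h$,
$$\operatorname{Var}|X_t|\le d+d\sum_{r\ge1}(K^3t/2)^r\le2d.$$

Let $\varphi$ be the inverse of $\nu$ on $[0,\nu(h)]$, extended by the value $h$ to the right. It is nondecreasing and $(K/d)$-Lipschitz. For $t\le h$ we get $\mathbb E|\varphi(|X_t|)-t|\le K\sqrt{2/d}$. For $t>h$ we have $0\le h-\varphi(|X_t|)\le h-\varphi(|X_h|)$. Thus $\varphi_u:=\varphi(|S_u|)$ satisfies $\mathbb E|\varphi_u-T_u'|\le K\sqrt{2/d}$. By Hoeffding's inequality, except with probability $d^{-18}$,
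$$E:=\frac1n\sum_u|\varphi_u-T_u'|\le K\sqrt{2/d}+\omega.$$

Let $W$ be the 1-Wasserstein distance between the empirical laws of two sequences of length $n$. It is attained by matching the sequences in sorted order, and it equals the $L^1$ distance between their distribution functions. The sequences $(\hat t_u)$ and $(\varphi_u)$ are sorted by the same permutation. Hence
$$\frac1n\sum_u|\hat t_u-T_u'|\le W(\hat t,\varphi)+E\le W(\hat t,T')+2E.$$

On $[0,h)$, the empirical distribution function of $\hat t$ is within $1/n$ of $1-e^{-t}$. The Dvoretzky–Kiefer–Wolfowitz inequality [10] states that an empirical distribution function of $n$ independent, identically distributed samples is uniformly within $\omega$ of the true one, except with probability $2e^{-2n\omega^2}=2d^{-18}$. Applied to $(T_u)$, it gives $W(\hat t,T')\le1/n+\omega\le2\omega$. ∎

### 7.2 Proof of Theorem 4

Consider three events with baseline rates $(1+\delta,1,1)$. In orientation $+$, let $\Theta_{21}=\Theta_{32}=\Theta_{13}=2$. In orientation $-$, let $\Theta_{12}=\Theta_{23}=\Theta_{31}=2$. All other effects equal one. Let $P^\pm_{\delta,t}$ be the law of $X_t$.

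When $\delta=0$, each network is invariant under rotation of the three labels. Rotations act transitively on the subsets of each size, so $P^\pm_{0,t}(A)$ depends only on $|A|$. A transposition of labels exchanges the two orientations. Therefore
$$P^+_{0,t}=P^-_{0,t}\qquad\text{for all }t.\tag{12}$$

For a fixed orientation, the log-likelihood ratio of the whole path under $\delta=\varepsilon$ against $\delta=0$ is $\log(1+\varepsilon)-\varepsilon H$. Here $H$ is the integral of the unperturbed rate of event 1 up to its occurrence, and it has mean one when $\delta=0$. So the Kullback–Leibler divergence of the unperturbed path law from the perturbed one is $\varepsilon-\log(1+\varepsilon)\le\varepsilon^2/2$.

Let $\mathrm{BC}$ denote the Bhattacharyya coefficient. The Hellinger distance $\sqrt{1-\mathrm{BC}}$ is at most $\sqrt{\mathrm{KL}/2}$. Data processing, (12) and the triangle inequality give
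$$\mathrm{BC}(P^+_{\varepsilon,t},P^-_{\varepsilon,t})\ge1-\varepsilon^2\qquad\text{for all }t.$$

Now take $\lfloor d/3\rfloor$ disjoint triangles with $\delta=\varepsilon$ and independent uniform orientations. Any remaining events are isolated and have rate one. All these networks lie in $\Omega_{2,b}$. From (3), the two orientations have
$$(\Theta_{21},\gamma_{21})=\big(2,\;\varepsilon(3+2\varepsilon)\big)\qquad\text{and}\qquad(\Theta_{21},\gamma_{21})=\big(1,\;2\varepsilon(3+2\varepsilon)\big).$$
An $\varepsilon$-accurate estimate thus gives $\Theta_{21}$ to within $1/3$ in every triangle, and reveals all orientations.

Given the observation times, the triangles pose independent binary testing problems. The Bayes error of each is at least a quarter of its squared Bhattacharyya coefficient, and hence at least
$$\tfrac14(1-\varepsilon^2)^{2n}\ge\tfrac14e^{-3n\varepsilon^2}\ge\frac1{4\sqrt d}.$$
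So all orientations are correct with probability at most $\exp(-\lfloor d/3\rfloor/(4\sqrt d))\le1/2$. Some choice of orientations has success probability no larger than this average. ∎

### 7.3 Proof of Theorem 5

Call $(k,l)\in[d]^2$ a *reference pair* for $(i,j)$ if the sets $\{i,j\}$, $\{k\}$ and $\{l\}$ are mutually far. A ball of radius two has at most $\Delta^2+1$ vertices. Hence at most $5(\Delta^2+1)d<d^2/2$ pairs fail to be reference pairs for $(i,j)$.

We first derive exact formulas for a reference pair, and then take a median over all pairs.

#### 7.3.1 Exact formulas

Let $R=1+\Lambda(\emptyset)=1/\pi(\emptyset)$. Integrating the forward equation against $e^{-t}$ gives
$$(R+D_A)\,\pi(A)=\mathbb I\{A=\emptyset\}+\sum_{m\in A}q_m(A\setminus m)\,\pi(A\setminus m).\tag{13}$$
For far events $k$ and $l$, this equation and Lemma 9 yield
$$a_k=\pi(k)R(R+D_k),\qquad\frac{\pi(\emptyset)\pi(kl)}{\pi(k)\pi(l)}-1=\frac{R}{R+D_k+D_l}.\tag{14}$$
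Fix a reference pair $(k,l)$ for $(i,j)$. Applying (14) to the pairs $kl$, $ik$, $il$ and $jk$ determines $D_m$ and $a_m$ for all $m\in\{i,j,k,l\}$.

On vectors indexed by $B\subseteq\{k,l\}$, define the now known linear map
$$(Fv)_B=(R+D_B)v_B-\sum_{m\in B}a_mv_{B\setminus m}.$$
Let $\mathbf e$ be the unit vector at $B=\emptyset$. For $A\subseteq\{i,j\}$, let $v^A=(\pi(A\cup B))_B$. By Lemma 9, equation (13) becomes
$$Fv^\emptyset=\mathbf e,\qquad(F+D_i)v^i=a_iv^\emptyset,\qquad(F+D_j)v^j=a_jv^\emptyset,$$
$$(F+D_{ij})v^{ij}=a_j\Theta_{ji}v^i+a_i\Theta_{ij}v^j.$$
The known vector
$$g=\frac{F(F+D_i)(F+D_j)\,v^{ij}}{a_ia_j}$$
therefore satisfies $(F+D_{ij})(g-s_{ij}\mathbf e)=\kappa_{ij}\mathbf e$. With $V=R+D_{ij}$, the coordinates of this equation are
$$V(g_\emptyset-s_{ij})=\kappa_{ij},\qquad(V+D_m)g_m=a_m(g_\emptyset-s_{ij})\quad(m=k,l),$$
$$(V+D_k+D_l)g_{kl}=a_kg_l+a_lg_k.$$
It follows that
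$$g_{kl}=\kappa_{ij}\cdot\frac{a_ka_l}{V(V+D_k+D_l)}\Big(\frac1{V+D_k}+\frac1{V+D_l}\Big).\tag{15}$$
Every factor in these denominators has the form $1+\Lambda(A)$, so the multiplier of $\kappa_{ij}$ is positive.

If $g_{kl}=0$, then $\kappa_{ij}=0$ and $s_{ij}=g_\emptyset$. Otherwise,
$$V=\frac{a_kg_l+a_lg_k}{g_{kl}}-D_k-D_l,\qquad s_{ij}=g_\emptyset-\frac{(V+D_k)g_k}{a_k},\qquad\kappa_{ij}=V(g_\emptyset-s_{ij}).\tag{16}$$
If in addition $D_i\ne D_j$, then
$$\Theta_{ij}=\frac{\kappa_{ij}+s_{ij}(V-R-D_j)}{D_i-D_j}.\tag{17}$$

#### 7.3.2 The estimator and its error

Let $\Gamma=Kd/\varepsilon$ and $\chi=g_{kl}(D_i-D_j)$. For each $(i,j)$ and each $(k,l)$, evaluate the formulas above with empirical frequencies in place of $\pi$. Report the resulting value of $a_i$. For $\Theta_{ij}$, report as follows.

- If $|\hat\chi|\le\Gamma^{-9}$, report $1$.
- Otherwise report the value (17), rounded to $1$ if it is within $\Gamma^{-5}$ of $1$.

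Any report that is undefined, because of repeated indices or a zero divisor, is set to $1$. The estimate $\hat\Theta_{ij}$ is the median of its $d^2$ reports. The estimate $\hat a_i$ is the median of its reports for one fixed $j\ne i$. This takes time $O(nd+d^4)$.

Fix an absolute constant $C$. By Hoeffding's inequality, if $n\ge\Gamma^c$ with $c$ large enough, then with probability at least $1-d^{-3}$ all frequencies of sets of size at most four are within $\Gamma^{-C}$ of $\pi$. We work on this event with $C$ sufficiently large, and consider a reference pair.

All numbers $1+\Lambda(A)$ lie in $[1,Kd]$, and all baseline rates lie in $[1/K,K]$. By (14), every exact divisor used to compute $a_m$, $D_m$ and $g$ is at least $\Gamma^{-c}$. Lemma 11 then shows that the report for $a_i$ has error at most $\varepsilon$, and that $|\hat\chi-\chi|\le\Gamma^{-9}/2$.

Since $|D_A|\le|A|(\Delta+1)e^b$, we have $|D_i-D_j|\le K$ and $|\kappa_{ij}|\le K^3$. The multiplier in (15) lies in $[\Gamma^{-5},2K^2]$. There are two cases.

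- If $|\hat\chi|\le\Gamma^{-9}$, then $|\gamma_{ij}|\le\frac32\Gamma^{-4}$. The report $1$ therefore satisfies Definition 2.
- Otherwise $|\chi|\ge\Gamma^{-9}/2$, so $|g_{kl}|$ and $|D_i-D_j|$ are both at least $\Gamma^{-c}$. By Lemma 11, the value (17) is computed to within $\Gamma^{-5}$. It is rounded to $1$ if $\Theta_{ij}=1$. In all cases its final error, multiplied by $|\gamma_{ij}|$, is at most $2K^4\Gamma^{-5}\le\varepsilon$.

For each parameter, the values allowed by Definition 2 form an interval. More than half of the reports lie in this interval, so the median does too. ∎

### 7.4 Proof of Theorem 7

Suppose that $(a,\Theta)$ satisfies the hypothesis and that $(a',\Theta')$ is a competing network with the same law. In case (a), for each $(i,j)$ more than half of all pairs are reference pairs in each network. So the two networks have a reference pair in common. In case (b), the two appended events are a common reference pair for every pair of original events.

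The formulas of Section 7.3.1 use no bound on the rates, and they apply to both networks. They show that the networks have the same $a_i$, $D_i$, $s_{ij}$ and $\kappa_{ij}$. They also show that $\Theta'_{ij}=\Theta_{ij}$ whenever $\gamma_{ij}\ne0$.

Put $\beta_{ij}=a_ia_j(\Theta'_{ij}-\Theta_{ij})$. Equality of the sums $s_{ij}$ gives $\beta_{ij}=-\beta_{ji}$. Since
$$D_j=\sum_{i\ne j}a_i(\Theta_{ij}-1)-a_j,$$
equality of the $D_j$ gives $\sum_{i\neq j}\beta_{ij}=0$. Thus $\beta$ is a circulation supported on the degenerate pairs. The support of a nonzero circulation has no vertex of degree one, so it contains a cycle. Hence $\beta=0$, which proves (a) and (b).

Part (c) follows from (12), because the appended events are independent of the triangle given the observation time. ∎

### 7.5 Proof of Theorem 8

By (13), $\pi$ is a rational function of the $d^2$ parameters. For $d\in\{2,3,4\}$ we have $d^2>2^d-1$. The rank of the Jacobian is locally constant almost everywhere, so the constant rank theorem gives the second claim.

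For $d\ge5$, it suffices to find one point where the Jacobian has full column rank. Indeed, the critical set is then a semialgebraic set of dimension less than $d^2$, and so is its image. The map is locally injective off the critical set, so the preimage of this image also has dimension less than $d^2$. Every other fiber is discrete and semialgebraic, hence finite.

For $U\subseteq[d]$, let $m(U)=\mathbb P(S\cap U=\emptyset)$ and $a_U=\sum_{i\in U}a_i$. The forward equation gives
$$1-m(U)=\sum_{i\in U}\mathbb E\big[q_i(S)\,\mathbb I\{S\cap U=\emptyset\}\big].$$
At $\Theta\equiv1$ we have $m(U)=1/(1+a_U)$. Differentiate at such a point in a direction $(\alpha,\dot\Theta)$ in the kernel of the Jacobian, and put $\beta_{ij}=a_ia_j\dot\Theta_{ij}$. We obtain
$$\sum_{i\in U}\alpha_i+\sum_{i\in U,\,j\notin U}\frac{\beta_{ij}}{1+a_U+a_j}=0\qquad\text{for all }U.\tag{18}$$

Take $a=\delta\bar a$, where the $\bar a_i$ are fixed, positive and distinct. Suppose that (18) has a unit solution $(\alpha,\beta)$ for every $\delta>0$. Along a subsequence $\delta\to0$, these solutions converge to a unit vector $(\alpha^\circ,\beta^\circ)$.

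Let $x\in\{0,1\}^d$ be the indicator of $U$. Multiplying (18) by $1+a_U$ gives
$$(1+\delta\,\bar a\cdot x)\,\alpha\cdot x+\sum_{i\ne j}\beta_{ij}x_i(1-x_j)\Big[\frac1{1+\delta\bar a_j}+\delta^2\,\bar a_j\,(\bar a\cdot x)+O(\delta^3)\Big]=0.$$
Expand the left side as a multilinear polynomial in $x$. In the limit, its linear and quadratic coefficients give
$$\alpha_i^\circ=-\sum_{j\ne i}\beta_{ij}^\circ,\qquad\beta^\circ_{ij}=-\beta^\circ_{ji}.$$
Only the last two terms in the bracket contribute to the cubic coefficients. Dividing these coefficients by $\delta^2$ and passing to the limit gives, for all distinct $i,j,k$,
$$\psi_{ij}+\psi_{jk}+\psi_{ik}=0,\qquad\text{where }\ \psi_{ij}=\psi_{ji}=\frac{\beta^\circ_{ij}(\bar a_j-\bar a_i)}{\bar a_i\bar a_j}.$$

Add the relations for $ijk$ and $ijl$, and subtract those for $ikl$ and $jkl$. This shows that $\psi_{ij}=\psi_{kl}$ for disjoint pairs. Since $d\ge5$, every triple is disjoint from some pair. So the three terms of each relation are equal, and hence zero.

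Because the $\bar a_i$ are distinct, $\beta^\circ=0$, and then $\alpha^\circ=0$. This contradicts the unit norm, so the Jacobian has full column rank for some $\delta>0$. ∎
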